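# ADAPTING THE GIBBS SAMPLER WITHOUT GEOMETRIC ERGODICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selection probabilities of a Random Scan Gibbs Sampler can be tuned while it runs. Chimisov, Łatuszyński and Roberts proved that the resulting adaptive chain is ergodic if the non-adaptive sampler is geometrically ergodic and the probabilities change only when the chain is in a suitable set $B$.

We remove the assumption of geometric ergodicity. Suppose that the sampler has $s$ blocks and mixes at rate $(\log n)^{-\kappa}$, and that the adaptation steps vanish at rate $(\log n)^{-\alpha}$. We prove that the adaptive chain is ergodic whenever $\alpha+\kappa>(s-1)/2$. In particular, with polynomially decaying steps no rate of convergence is needed. Our condition on $B$ is weaker than the earlier one, and it is always met by sets of probability arbitrarily close to one.

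For every $s\ge3$ we show that the threshold $(s-1)/2$ cannot be lowered.

## 1. Introduction

A Markov Chain Monte Carlo (MCMC) algorithm explores a distribution $\pi$ by simulating a chain that leaves $\pi$ invariant. In the Random Scan Gibbs Sampler (RSGS) the state is split into $s$ blocks, and each iteration redraws block $i$ with probability $p_i$. The efficiency of the sampler depends on the weights $p=(p_1,\dots,p_s)$, so it is tempting to learn them from the output. The resulting process is no longer Markov and need not converge to $\pi$.

Roberts & Rosenthal [16] reduced the convergence of such processes to two conditions, diminishing adaptation and containment. Containment is the difficult one. Łatuszyński et al. [11] proved convergence of the adaptive RSGS under uniform ergodicity or a simultaneous geometric drift condition. They also constructed an adaptive RSGS which is transient although its weights converge.

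The work closest to ours is that of Chimisov, Łatuszyński & Roberts [6]. Their Algorithm 10 moves a candidate weight vector in small steps and puts it to use only when the chain is in a set $B$. Their main result, Theorem 13, gives ergodicity if the RSGS is geometrically ergodic and its drift functions are bounded on $B$. The same device is used in [4, 7], again with geometric drift.

Subgeometric kernels are treated in [2, 3, 5, 7]. These results do not restrict adaptation to a set, but they need one drift function that serves all the kernels. Craiu et al. [10] and Rosenthal & Yang [17] need no rate of convergence, but they require bounded jumps and a single fixed kernel outside a compact set. Chotard [8] assumes that the adaptive chain is bounded in probability. None of these results covers the algorithm of [6] for a general ergodic RSGS.

We prove in Theorem 7 that this algorithm is ergodic as soon as
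$$\alpha+\kappa>\frac{s-1}{2},\tag{1}$$
where $(\log n)^{-\kappa}$ bounds the mixing coefficients of the non-adaptive sampler and $(\log n)^{-\alpha}$ bounds the steps. Either exponent may be zero. With $\alpha=0$ we obtain Theorem 13 of [6], with a logarithmic rate in place of the geometric one. With $\kappa=0$ we find that, for the step sizes chosen in [6], irreducibility and aperiodicity of the sampler suffice. Theorem 9 shows that for $s\ge3$ the conclusion fails if the inequality in (1) is strictly reversed.

The threshold has a statistical explanation. A chain leaving a trap in which it is held for time $t$ can record about $\log t$ of its block choices. The point where it re-enters $B$ may therefore determine $p$ to within $(\log t)^{-1/2}$. By reversibility, a rule that matches $p$ to the current point may enter the trap about $(\log t)^{(s-1)/2}$ times too often. Small steps reduce the number of opportunities to do this, and fast mixing reduces the mass of the trap. Our main estimate, Lemma 4, shows that essentially nothing worse can happen. We prove it by allowing the weights to be complex.

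Section 2 describes the algorithm and the sets on which it may adapt. Section 3 bounds return times uniformly in the weights. Ergodicity is proved in Section 4, and the example showing sharpness is built in Section 5. Section 6 discusses what remains open. Proofs that do not follow their statements are collected in Section 7.

## 2. Adaptation restricted to a set

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$, and let $K_1,\dots,K_s$, $s\ge2$, be $\pi$-reversible Markov kernels. These may be full conditional updates, or Metropolis-within-Gibbs updates with fixed proposals. Put
$$P_p=\sum_{i=1}^sp_iK_i,$$
and write $P$ for the kernel with uniform weights. Fix $0<\varepsilon<1/s$, and let $\Delta^\varepsilon$ be the set of probability vectors with all $p_i\ge\varepsilon$.

We identify a vector whose entries sum to one with its first $s-1$ entries, and write $|\cdot|$ for their maximum norm. The law of the $P_p$-chain started from $x$ is $\mathbb P_{x,p}$, and $\tau_S=\inf\{n\ge1:X_n\in S\}$. We write $\|\cdot\|_q$ for the norm of $L_q(\pi)$ and $\|\cdot\|_\infty$ for the pointwise supremum. The pairing $\langle f,g\rangle=\int fg\,d\pi$ is bilinear. Functions on subsets of $\mathcal X$ are extended by zero. Constants $c,C$ may change between occurrences.

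> **Algorithm 1: Adaptive RSGS restricted to $B$**
>
> Fix a measurable set $B$, a deterministic set of adaptation times $\mathcal N\subset\{1,2,\dots\}$, numbers $a_n>0$, and initial values $X_0=x_0$ and $p_0=\gamma_0\in\Delta^\varepsilon$. For $n=0,1,\dots$:
>
> 1. Given the whole past, draw $X_{n+1}\sim P_{p_n}(X_n,\cdot)$.
> 2. If $n+1\in\mathcal N$, choose $\gamma_{n+1}\in\Delta^\varepsilon$ with $|\gamma_{n+1}-\gamma_n|\le a_n$, by any non-anticipating and possibly randomised rule. Otherwise set $\gamma_{n+1}=\gamma_n$.
> 3. If $n+1\in\mathcal N$ and $X_{n+1}\in B$, set $p_{n+1}=\gamma_{n+1}$. Otherwise set $p_{n+1}=p_n$.

Here $p_n$ is the weight vector in use at time $n$. We write $\mathcal F_n$ for the history up to that time. The algorithm is *ergodic* if $\|\mathcal L(X_n)-\pi\|_{TV}\to0$. Define the mixing coefficients
$$\beta_p(n)=\int\|P_p^n(x,\cdot)-\pi\|_{TV}\,\pi(dx),$$
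and write $\beta(n)$ when $p$ is uniform. Our assumptions involve two numbers $\kappa,\alpha\ge0$.

**(A1)** *Irreducibility.* $P$ is $\pi$-irreducible and aperiodic.

**(A2)** *Mixing rate.* $\beta(n)=O((\log n)^{-\kappa})$. For $\kappa=0$ this is no restriction.

**(A3)** *Step sizes.* $a_n\to0$ and $a_n=O((\log n)^{-\alpha})$.

**(A4)** *Starting point.* $\|P_{p_0}^n(x_0,\cdot)-\pi\|_{TV}\to0$.

We assume (A1) throughout. Recall that $S$ is *small* if $P^m(x,\cdot)\ge\delta\nu$ for all $x\in S$, for some $m\geq 1$, $\delta>0$ and probability measure $\nu$. Since $P_p\ge(\min_ip_i)P_{p'}$, neither (A1) nor smallness depends on the choice of positive weights.

We use three standard facts. For an irreducible aperiodic chain, petite sets are small and $\mathcal X$ is an increasing union of small sets [13, Section 5.5]. Such a chain is uniformly ergodic if its whole state space is petite [13, Theorem 16.2.2]. Finally, (A1) implies (A4) for $\pi$-almost every $x_0$ [15, Theorem 4].

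Hence $\beta_p(n)\downarrow0$, and by Dini's theorem this is uniform on $\Delta^\varepsilon$. If $\pi(E)>0$ and the times $t_1<\dots<t_N$ are at least $l$ apart, then
$$\mathbb P_{\pi,p}(X_{t_1}\notin E,\dots,X_{t_N}\notin E)\le(1-\pi(E))^N+\frac{\beta_p(l)}{\pi(E)}.\tag{2}$$
Indeed, the left side $u_N$ satisfies $u_{N+1}\le(1-\pi(E))u_N+\beta_p(l)$.

**Definition.** A small set $S$ with $\pi(S)>0$ is *admissible* if, for some $\varepsilon'\in(0,\varepsilon)$ and finite $C,v\ge0$,
$$\sup_{x\in S}\ \sup_{p\in\Delta^{\varepsilon'}}\mathbb P_{x,p}(\tau_S>t)\le C\,\frac{(\log t)^v}{t},\qquad t\ge2.\tag{3}$$

The bound (3) is not summable in $t$, so it does not require the return times to have finite means. Admissible sets exist for every sampler, and they include the level sets used in [6].

**Proposition 1.**

(a) *There are admissible sets with $\pi(S)$ arbitrarily close to one.*

(b) *Suppose that finitely many sets $F_i$ cover $\Delta^\varepsilon$ and that $P_pV_i\le\lambda V_i+b1_{C_i}$ for $p\in F_i$, where $\lambda<1$, $b<\infty$, $V_i\ge1$ and $C_i$ is small. Then $S=\{\max_iV_i\le R\}$ is admissible for every $R<\infty$ such that $\pi(S)>0$.*

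## 3. Return times and the selection probabilities

The adapted weights depend on the state, so we need estimates with a supremum over $p$ inside the integral over $x$. We obtain them from analyticity, a device familiar from the maximal theorems of Stein [19].

For $\rho>0$, let $\Delta^\varepsilon_\rho$ be the set of $z\in\mathbb C^{s-1}$ at distance less than $\rho$ from $\Delta^\varepsilon$.

**Lemma 2.** *Let $1\le q<\infty$ and let $\Phi:\Delta^\varepsilon_\rho\to L_q(\pi)$ be holomorphic. Suppose that $\|\Phi\|_q\le\Theta$ everywhere and $\|\Phi\|_q\le\delta$ at real points, where $0<\delta\le\Theta$. Then every countable $U\subset\Delta^\varepsilon$ of diameter at most $r$ satisfies*
$$\Big\|\sup_{p\in U}|\Phi(p)|\Big\|_q\le C\delta\Big(1+\frac r\rho\log\frac{e\Theta}{\delta}\Big)^{s-1},$$
*where $C$ depends only on $s$.*

Every function whose supremum we take below is lower semicontinuous in $p$ for each $x$. Countability of $U$ is therefore no restriction.

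Fix a set $S$ with $\pi(S)>0$ and let $D=\mathcal X\setminus S$. The chain watched on $S$ has the kernel
$$H_pg(x)=\mathbb E_{x,p}[g(X_{\tau_S});\ \tau_S<\infty],\qquad x\in S.$$
For complex $z$ with $\sum_iz_i=1$, put $P_z=\sum_iz_iK_i$ and $A_z=1_D(I-P_z)1_D$. For $1<q<\infty$ define
$$c_q=\max\Big\{1,\frac{|q-2|}{2\sqrt{q-1}}\Big\},\qquad\Omega_q=\{z:\ \operatorname{Re}z_i>c_q|\operatorname{Im}z_i|,\ i=1,\dots,s\}.$$
If $\rho\le\varepsilon/(2sc_q)$, then $\Delta_\rho^\varepsilon\subset\Omega_q$ and the real points of $\Delta^\varepsilon_\rho$ lie in $\Delta^{\varepsilon/2}$.

The next lemma rests on the sector inequality of Liskevich & Perelmuter [12]. For related estimates on differential operators with complex coefficients, see Cialdea & Maz'ya [9].

**Lemma 3.** *Let $1<q<\infty$, $z\in\Omega_q$ and $\lambda>0$. Then $\lambda+A_z$ is invertible on $L_q(D)$, and $\lambda(\lambda+A_z)^{-1}$ is a contraction. For $g\in L_q(S)$ put*
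$$h=(\lambda+A_z)^{-1}1_DP_zg,\qquad H_{z,\lambda}g=1_SP_z(g+h).$$
*Then*
$$\|h\|_q\le\sqrt2\,\lambda^{-1/q}\|g\|_q,\qquad\|H_{z,\lambda}g\|_q\le4\|g\|_q.$$
*For real $p$ we have $H_{p,\lambda}g(x)=\mathbb E_{x,p}[(1+\lambda)^{1-\tau_S}g(X_{\tau_S})]$, and both $H_{p,\lambda}$ and $H_p$ are symmetric. Moreover, $H_p$ extends to a holomorphic family $H_z$, $z\in\Omega_q$, of operators of norm at most $4$ on $L_q(S)$.*

For large $q$ the region $\Omega_q$ has width of order $q^{-1/2}$. Taking $q$ of order $\log t$ gives our main estimate. Define
$$f_j(x,p)=2^j\,1_S(x)\,\mathbb P_{x,p}(\tau_S>2^j),\qquad j\ge2.$$

**Lemma 4.** *Assume (A2). There are numbers $m_j\ge j^{-\kappa-2}$, with $\sum_jm_j<\infty$ and $\sum_jj^bm_j<\infty$ for all $b<\kappa$, such that every $U\subset\Delta^\varepsilon$ of diameter at most $r$ satisfies*
$$\Big\|\sup_{p\in U}f_j(\cdot,p)\Big\|_1\le Cm_j\big(1+r\sqrt j\log j\big)^{s-1}.$$

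Now let $S$ be admissible and put $\Pi g=\pi(g)/\pi(S)$. For bounded $g\ge0$ on $S$ and $x\in S$, define
$$\mathcal D_lg(x)=\sup_{p\in\Delta^\varepsilon}|H_p^lg(x)-\Pi g|,\qquad\mathcal M_Lg(x)=\sup_{p\in\Delta^\varepsilon}\mathbb E_{x,p}[g(X_{\tau_S});\ \tau_S>L].$$
Write $\mathcal M=\mathcal M_0$ and $\omega(L)=(\log(2+L))^{v+s}/(1+L)$.

**Lemma 5.** *Let $S$ be admissible. There is $\theta<1$ such that the following hold.*

(a) $u_N:=\sup_{x\in S,\,p\in\Delta^\varepsilon}\|P_p^N(x,\cdot)-\pi\|_{TV}\to0$.

(b) $\|(H_p^l-\Pi)g\|_q\le C\theta^l\|g\|_q$ *for* $p\in\Delta^{\varepsilon'}$, $l\ge0$ *and* $1\le q\le\infty$.

(c) *For* $1<q\le\infty$, $l\ge0$ *and* $L\ge0$,
$$\|\mathcal D_lg\|_q\le C_q\theta^l\|g\|_q,\qquad\|\mathcal M_Lg\|_q\le C_q\,\omega(L)\|g\|_q.$$

## 4. Ergodicity of the adaptive sampler

We shall verify the two conditions of Roberts & Rosenthal.

**(C1)** *Diminishing adaptation.* $\sup_x\|P_{p_{n+1}}(x,\cdot)-P_{p_n}(x,\cdot)\|_{TV}\to0$ in probability.

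**(C2)** *Containment.* For every $\delta>0$, the random variables $\inf\{N\ge1:\|P_{p_n}^N(X_n,\cdot)-\pi\|_{TV}\le\delta\}$, $n\ge0$, are bounded in probability.

**Theorem 2 of [16].** *An adaptive chain with $\pi$-invariant kernels that satisfies (C1) and (C2) is ergodic.*

Let $B\subset S$ with $S$ admissible, and run Algorithm 1. Let $\sigma_0$ be an almost surely finite stopping time with $X_{\sigma_0}\in S$. Denote the later visits to $S$ by $\sigma_1<\sigma_2<\dots$, and put $Y_i=X_{\sigma_i}$ and $\mathcal G_i=\mathcal F_{\sigma_i}$.

The weights are frozen between visits. So, given $\mathcal G_i$, the pair $(Y_{i+1},\sigma_{i+1}-\sigma_i)$ is distributed as $(X_{\tau_S},\tau_S)$ under $\mathbb P_{Y_i,p_{\sigma_i}}$. In particular, all $\sigma_i$ are almost surely finite by (3).

**Lemma 6.** *Let $1<q\le2$. There are $a_*>0$, $\theta<1$ and $C<\infty$ with the following property. If $a_n\le a\le a_*$ for all $n\ge\sigma_0$, then for all bounded $g\ge0$ on $S$, $N\ge1$ and $L\ge1$,*
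$$\mathbb E[g(Y_N);\ \sigma_N-\sigma_0>L\mid\mathcal G_0]\le CN^2\omega(L)\big(\|g\|_q+\theta^N\|g\|_\infty\big).\tag{4}$$
*If also $aL^2\le1$, then*
$$\mathbb E[g(Y_N);\ \sigma_N-\sigma_0\le L\mid\mathcal G_0]\le C\big(\|g\|_1+N\theta^N\|g\|_\infty\big).\tag{5}$$

**Proof of Lemma 6.** Suppose first that $aL^2\le1$. Write $p=p_{\sigma_0}$ and $\gamma=\gamma_{\sigma_0}$, and let
$$\chi=\min\big(N,\ \inf\{i\ge0:p_{\sigma_i}=\gamma_{\sigma_i}\}\big).$$
Before time $\sigma_\chi$ the weights equal $p$. If $\chi<N$ and $\sigma_\chi\le n\le\sigma_0+L$, then $|p_n-\gamma|\le aL$, and hence $P_{p_n}\le(1+saL/\varepsilon)P_\gamma$. The conditional law of the path over these times is therefore at most $(1+saL/\varepsilon)^L\le e^{s/\varepsilon}$ times that of the $P_\gamma$-chain.

Put $g_i=|(H_\gamma^{N-i}-\Pi)g|$. On $\{\chi=i\}$ we obtain
$$\mathbb E[g(Y_N);\ \sigma_N-\sigma_0\le L\mid\mathcal G_i]\le e^{s/\varepsilon}\big(\Pi g+g_i(Y_i)\big),$$
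which also holds trivially for $i=N$. Since $\mathbb E[g_i(Y_i);\chi\ge i\mid\mathcal G_0]\le H_p^ig_i(Y_0)$, it follows that
$$\mathbb E[g(Y_N);\ \sigma_N-\sigma_0\le L\mid\mathcal G_0]\le e^{s/\varepsilon}\Big(\Pi g+\sum_{i=0}^NH_p^ig_i(Y_0)\Big).\tag{6}$$
By Lemma 5(b),
$$H_p^ig_i\le\Pi g_i+C\theta^i\|g_i\|_\infty\le C\theta^{N-i}\|g\|_1+C\theta^N\|g\|_\infty .$$
This proves (5).

For (4), consider a block of $M$ visits and a length $L_*\ge1$ with $aL_*^2\le1$. If the block lasts at most $L_*$, we use (6) with $N=M$, together with
$$H_p^ig_i\le\Pi\mathcal D_{M-i}g+\mathcal D_i\mathcal D_{M-i}g.$$
Otherwise one of its excursions is longer than $L_*/M$. Hence
$$\mathbb E[g(Y_M)\mid\mathcal G_0]\le C\|g\|_q+\mathcal Rg(Y_0),\tag{7}$$
where
$$\mathcal Rg=e^{s/\varepsilon}\sum_{i=0}^M\mathcal D_i\mathcal D_{M-i}g+\sum_{i=1}^M\mathcal M^{i-1}\mathcal M_{L_*/M}\mathcal M^{M-i}g.$$
By Lemma 5(c), $\mathcal R$ multiplies each of the norms $\|\cdot\|_q$ and $\|\cdot\|_\infty$ by at most
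$$C(M+1)\theta^M+MC^M\omega(L_*/M).$$
Choose $M$, and then $L_*$, to make this at most $1/2$. Set $a_*=L_*^{-2}$.

Write $N=lM+r$ with $0\le r<M$, and apply (7) backwards $l$ times. This gives
$$\mathbb E[g(Y_N)\mid\mathcal G_0]\le\mathcal K_Ng(Y_0),\qquad\mathcal K_Ng:=2C\|g\|_q+\mathcal M^r\mathcal R^lg .$$
After increasing $\theta<1$, we have for all $N\ge0$
$$\|\mathcal K_Ng\|_q\le C\|g\|_q,\qquad\|\mathcal K_Ng\|_\infty\le C\big(\|g\|_q+\theta^N\|g\|_\infty\big).$$

If $\sigma_N-\sigma_0>L$, some excursion is longer than $L/N$. So the left side of (4) is at most
$$\sum_{i=1}^N\big\|\mathcal K_{i-1}\mathcal M_{L/N}\mathcal K_{N-i}g\big\|_\infty\le C\omega(L/N)\sum_{i=1}^N\Big(\|g\|_q+\theta^{i-1}\big(\|g\|_q+\theta^{N-i}\|g\|_\infty\big)\Big).$$
Since $\omega(L/N)\le N\omega(L)$, this proves (4). $\square$

The following is our main result.

**Theorem 7.** *Assume (A1)–(A4) with $\alpha+\kappa>(s-1)/2$, and let $B$ be a measurable subset of an admissible set. Then, for every set $\mathcal N$ and every adaptation rule, Algorithm 1 satisfies (C1) and (C2) and is ergodic.*

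**Proof of Theorem 7.** Let $S\supset B$ be admissible. If $\alpha>(s-1)/2$, we replace $\kappa$ by $0$. Fix $0<\eta<1/4$ with $\eta<\alpha+\kappa-(s-1)/2$. Then fix $q\in(1,2]$ with
$$(v+\kappa+2)(1-1/q)\le\eta/2.$$

For large $j$ put $a=\sup_{n\ge2^{j/2}}a_n$, so that $a\le a_*$ and $a\le Cj^{-\alpha}$. By (3), $f_j\le Cj^v$. Choose an integer $N\ge2$ of order $\log j$ such that $N\theta^Nj^v\le j^{-\kappa-2}\le m_j$.

**Step 1.** We show that there is a summable sequence $b_j$ such that
$$\mathbb Ef_j(Y_N,p_{\sigma_N})\le b_j\qquad\text{whenever }\sigma_0\ge2^{j/2}.\tag{8}$$

Partition $\Delta^\varepsilon$ into finitely many cells of diameter at most $a$. Condition on the cells that contain $p_{\sigma_0}$ and $\gamma_{\sigma_0}$. For $L\ge1$, let $U_L\subset\Delta^\varepsilon$ be the union of the first cell and the closed $aL$-neighbourhood of the second.

On $\{\sigma_N-\sigma_0\le L\}$ we have $p_{\sigma_N}\in U_L$. Put $G_L=\sup_{p\in U_L}f_j(\cdot,p)$. Lemma 4 gives $\|G_L\|_1\le Cm_j\phi_L$, where
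$$\phi_L=1+\min(1,j^{-\alpha}L)\,(\sqrt j\log j)^{s-1}.$$
Here we used $r^{s-1}\le r$ for $r\le1$. By the choice of $q$,
$$\|G_L\|_q\le\|G_L\|_1^{1/q}\|G_L\|_\infty^{1-1/q}\le Cj^{\eta/2}m_j\phi_L.$$

Let $1\le L_0\le j$, and let $L$ run over $L_0,2L_0,4L_0,\dots$. Then
$$\sum_L\omega(L)\le\frac{C(\log j)^{v+s}}{L_0},\qquad\sum_L\omega(L)\min(1,j^{-\alpha}L)\le\frac{C(\log j)^{v+s+1}}{j^{\alpha}}.$$
On the event $\{L<\sigma_N-\sigma_0\le2L\}$, bound $f_j$ by $G_{2L}$ and apply (4). Summing over $L$, and absorbing powers of $\log j$ into $j^{\eta/2}$, we obtain
$$\mathbb E[f_j(Y_N,p_{\sigma_N});\ \sigma_N-\sigma_0>L_0]\le Cm_j\,j^\eta\big(L_0^{-1}+j^{(s-1)/2-\alpha}\big).\tag{9}$$

If $\alpha\le(s-1)/2$, take $L_0=1$. The event in (9) is then certain. So (8) holds with $b_j=Cm_jj^{\eta+(s-1)/2-\alpha}$, which is summable because the exponent is less than $\kappa$.

If $\alpha>(s-1)/2$, take $L_0=j^\eta$. The right side of (9) is then at most $Cm_j$. Since $\alpha>1/2+\eta>2\eta$, both $aL_0^2$ and $aL_0\sqrt j\log j$ tend to zero. Lemma 4 now gives $\|G_{L_0}\|_1\le Cm_j$. By (5), the event $\{\sigma_N-\sigma_0\le L_0\}$ also contributes at most $Cm_j$. So (8) holds with $b_j=Cm_j$.

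**Step 2.** We use a last exit decomposition, as in [10]. Let $Z_n$ be the time elapsed at $n$ since the last visit to $S$, with $Z_n=\infty$ if there has been none. Let $W$ be the set of non-negative integers in $(n-2^{j+1},n-2^j]$. Then
$$\mathbb P(2^j\le Z_n<2^{j+1})\le2^{-j}\,\mathbb E\sum_{t\in W}f_j(X_t,p_t).$$

By (A4) and (2), the chain reaches $S$ almost surely. If $W$ is non-empty, let $\sigma_0$ be the first visit to $S$ at or after time $\max(\min W,2^{j/2})$. Times before $2^{j/2}$, together with $\sigma_0,\dots,\sigma_{N-1}$, contribute at most $Cj^v(2^{j/2}+N)$ to the sum.

All other visits in $W$ are among $\sigma_{N+i}$, $0\le i<2^j$. To each of these we apply (8), with $\sigma_i$ in place of $\sigma_0$. Thus
$$\sup_n\mathbb P(2^j\le Z_n<2^{j+1})\le Cj^v2^{-j/2}+b_j,$$
which is summable in $j$. Also $\mathbb P(Z_n=\infty)\downarrow0$. Consequently
$$\lim_{t\to\infty}\ \sup_n\ \mathbb P(X_n\notin S,\dots,X_{n+t}\notin S)=0.\tag{10}$$

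**Step 3.** From time $n$ until it is next in $S$, the adaptive chain is a $P_{p_n}$-chain. Hence
$$\mathbb E\|P_{p_n}^{2t}(X_n,\cdot)-\pi\|_{TV}\le u_t+\mathbb P(X_n\notin S,\dots,X_{n+t}\notin S).$$
Lemma 5(a) and (10) give
$$\zeta_t:=\sup_n\mathbb E\|P_{p_n}^t(X_n,\cdot)-\pi\|_{TV}\to0.$$
By Markov's inequality, (C2) holds.

**Step 4.** Condition (C1) needs an argument, since after a long absence from $B$ the vector $p_n$ catches up with $\gamma_n$ in one jump. Fix $l$ and put $J=l+l^2$. Let $t_0<\dots<t_J=n$ be consecutive elements of $\mathcal N$.

If $X_n\notin B$, then $p_n=p_{n-1}$. If $X_{t_i}\in B$ for some $1\le i<J$, then
$$|p_n-p_{n-1}|\le J\sup_{t\ge t_0}a_t,$$
which tends to zero as $n\to\infty$.

In the remaining case $X_{t_1},\dots,X_{t_{J-1}}\notin B$ and $X_n\in B$. Given $\mathcal F_{t_0}$, this event has the same probability as for the $P_{p_{t_0}}$-chain. Replacing the law of that chain at time $t_l$ by $\pi$ costs at most $\zeta_l$ on average. So the probability is at most $\zeta_l$ if $\pi(B)=0$. If $\pi(B)>0$, then by (2) it is at most
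$$\zeta_l+(1-\pi(B))^l+\sup_{p\in\Delta^\varepsilon}\beta_p(l)/\pi(B).$$
Let $n\to\infty$ and then $l\to\infty$. This shows that $|p_n-p_{n-1}|\to0$ in probability, which gives (C1). Theorem 2 of [16] completes the proof. $\square$

**Corollary 8.** *Assume (A1) and (A4), and run Algorithm 10 of [6] with $B$ contained in an admissible set. Let its $m$-th adaptation take place at iteration $n_m$ with step size $\tilde a_m\to0$. The algorithm is ergodic in each of the following cases:*

(a) $\tilde a_m=O((\log n_m)^{-\alpha})$ *for some* $\alpha>(s-1)/2$;

(b) $\beta(n)=O((\log n)^{-\kappa})$ *for some* $\kappa>(s-1)/2$.

**Proof of Corollary 8.** That algorithm keeps a vector $w$ with $w_i\ge\varepsilon$ and $\sum_iw_i\le1$. It moves $w$ by a projected step of size at most $\tilde a_m$. The candidate weights $\gamma=w/\sum_iw_i$ therefore lie in $\Delta^\varepsilon$ and move by at most $C\tilde a_m$. This is Algorithm 1 with $\mathcal N=\{n_1,n_2,\dots\}$, so Theorem 7 applies. $\square$

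**Remarks**

**1)** Case (b) contains Theorem 13 of [6]. Geometric ergodicity makes $\beta(n)$ decay geometrically. The set $B$ of that theorem lies in an admissible set, by Theorem 11 of [6] and Proposition 1(b). Condition (A4) holds wherever the initial drift function is finite, and random initial values are handled by conditioning.

**2)** In Section 8.1 of [6] the step sizes are of order $(\log m)/m$ and the adaptation times are equally spaced. These choices fall under case (a), which needs no drift condition and no rate of convergence.

## 5. Sharpness of the threshold

**Theorem 9.** *Let $s\ge3$ and $0<\delta<1$, and let $\alpha,\kappa\ge0$ satisfy $\alpha+\kappa<(s-1)/2$. There are a density on $\mathbb R^s$ whose coordinate-wise RSGS satisfies (A1), (A2) and (A4), and an adaptation rule satisfying (A3), such that Algorithm 1 is not ergodic for any set $B$ with $\pi(B)>\delta$.*

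By Proposition 1(a), some of these sets $B$ are admissible. Thus the constant in Theorem 7 is best possible.

We describe the example here and analyse it in Section 7. Fix $\eta>0$ with $\alpha+\kappa+4\eta<(s-1)/2$. A *word* is a finite sequence in $\{1,\dots,s\}$ with no two consecutive letters equal. For a word $w$ of length $\ell$ put
$$Q_p(w)=p_{w_1}\prod_{r=2}^\ell\frac{p_{w_r}}{1-p_{w_{r-1}}}.$$
Let $p(w)$ maximise $Q_p(w)$ over $\Delta^\varepsilon$, and let $\Sigma_\ell=\sum_wQ_{p(w)}(w)$, summed over words of length $\ell$. This is the normalising sum of Shtarkov [18] from universal coding. Partition $[0,1)$ into intervals $I_w$ of length
$$|I_w|=Q_{p(w)}(w)/\Sigma_\ell\ \ge\ (\varepsilon/s)^\ell .$$

The state space is a union of disjoint boxes, and the density is constant on each box. We specify unnormalised masses. The *base* $O=[0,1)^s$ has mass $1$. A *new* interval is one of the form $[k,k+1)$, $k\in\{1,2,\dots\}$, that has not yet been used. An *$i$-child* of a box is obtained by replacing its $i$-th side with a new interval.

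For each *level* $\ell\in\{2^j:j\ge j_0\}$, put $L=\lceil\ell^{\alpha+2\eta}\rceil$ and add the following boxes.

- **A tree.** Its root, the *trap*, has $s$ new sides and mass $\ell^{-\kappa-\eta}$. For $1\le r\le\ell$, the box of a word $w_1\dots w_r$ is a $w_r$-child of the box of $w_1\dots w_{r-1}$ and has mass $\ell^{r-2\ell}$.

- **A corridor for each word $w$ of length $\ell$.** Choose $i\notin\{1,w_\ell\}$. Starting from the box of $w$, take successively an $i$-child, a $1$-child, …, an $s$-child, ending at a box $J_1\times\dots\times J_s$. Continue with the boxes
$$I_w\times[0,1)^{r-1}\times J_{r+1}\times\dots\times J_s,\qquad r=1,\dots,s-1.$$
The last of these is the *door*. Every corridor box has mass $\ell^{-\ell}$.

- **A hall and a room for each such $w$.** The *hall* is $I_w\times[0,1)^{s-2}\times J$, with $J$ new, and has mass $\ell^{-\eta}|I_w|/L$. The *room* is a $2$-child of the hall and has mass $\ell^{-\eta}|I_w|$.

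A door has density at most $(s/(\varepsilon\ell))^\ell$, and a hall has density at most $\ell^{-\eta}$. Take $j_0$ so large that these bounds sum to at most $1$ over all levels, and that the total mass outside $O$ is less than $\delta$.

The adaptation rule uses $\mathcal N=\{1,2,\dots\}$ and $a_n=(\log(n+2))^{-\alpha-\eta}$. While the chain is in the room of $w$, the rule moves $\gamma_n$ straight towards $p(w)$ as fast as allowed. Elsewhere it leaves $\gamma_n$ unchanged.

## 6. Discussion

Restricting adaptation to a set was used in [6] to pass between finitely many geometric drift functions. Theorem 7 shows that for the RSGS this restriction gives ergodicity without any drift function. Condition (1) takes the place of geometric ergodicity, and the user can always satisfy it by the choice of step sizes.

Our argument uses reversibility and the linear dependence of $P_p$ on $p$. It does not extend the abstract Theorem 12 of [6] to arbitrary families of kernels. It also says nothing about convergence of the weights. The sets given by Proposition 1(a) are level sets of a function that will seldom be explicit. On a countable space, however, every finite set of positive mass is admissible by Kac's formula.

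**Open problem.** Decide whether Theorem 7 holds when $\alpha+\kappa=(s-1)/2$, and find the optimal threshold for $s=2$.

## 7. SUPPLEMENTARY MATERIAL

**Proof of Lemma 2.** Put $h=\rho/(8\log(e\Theta/\delta))$. Let $p'\in\Delta^\varepsilon$, and let $z=x+iy$ satisfy $|z-p'|\le2h$ and $y\ne0$. The function
$$\zeta\mapsto\log\|\Phi(x+\zeta y/|y|)\|_q$$
is subharmonic near the half-disc $\{|\zeta|\le\rho/2,\ \operatorname{Im}\zeta\ge0\}$. It is at most $\log\delta$ on the diameter and at most $\log\Theta$ on the arc. Seen from $i|y|$, the arc has harmonic measure at most $4|y|/\rho$. The two-constants theorem [14, Section 4.3] gives
$$\|\Phi(z)\|_q\le\delta(\Theta/\delta)^{8h/\rho}\le e\delta.$$

By Cauchy's estimates, each Taylor coefficient of $\Phi$ at $p'$ of total degree $k$ has norm at most $e\delta(2h)^{-k}$. Summing the series,
$$\Big\|\sup_{p\in U,\,|p-p'|\le h}|\Phi(p)|\Big\|_q\le2^{s-1}e\delta.$$
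Finally, $U$ is covered by at most $(1+r/h)^{s-1}$ such balls. $\square$

**Proof of Lemma 3.** For $u\in\mathbb C$ write $u^*=\bar u|u|^{q-2}$, with $0^*=0$. The inequality of [12] states that $w=(u_1-u_0)(u_1^*-u_0^*)$ satisfies
$$|\operatorname{Im}w|\le c_q\operatorname{Re}w.$$
To check it, let $u_t=u_0+t(u_1-u_0)$ and write $u_1-u_0=(\xi_t+i\xi_t')u_t/|u_t|$ with $\xi_t,\xi_t'$ real. Then
$$w=\int_0^1|u_t|^{q-2}\big[(q-1)\xi_t^2+\xi_t'^2+i(q-2)\xi_t\xi_t'\big]\,dt,$$
and $2\sqrt{q-1}\,|\xi_t\xi_t'|\le(q-1)\xi_t^2+\xi_t'^2$. It follows that $\operatorname{Re}(z_iw)\ge0$ for $z\in\Omega_q$.

Let $p=\operatorname{Re}z$. This is a probability vector, and $|z_i|\le\sqrt2\,p_i$. For any $h\in L_q(D)$, reversibility gives
$$\langle h^*,(I-K_i)h\rangle=\frac12\iint_{D\times D}(h(x)-h(y))(h^*(x)-h^*(y))\,\pi(dx)K_i(x,dy)+\int_DK_i(x,S)|h|^q\,d\pi.$$
Multiply by $z_i$ and sum over $i$. With $Z^q=\int_DP_p(x,S)|h|^q\,d\pi$, we obtain
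$$\operatorname{Re}\langle h^*,(\lambda+A_z)h\rangle\ge\lambda\|h\|_q^q+Z^q.\tag{11}$$
Thus $\|(\lambda+A_z)h\|_q\ge\lambda\|h\|_q$ for every $\lambda>0$. The operator $\lambda+A_z$ is invertible for large $\lambda$, and hence for all $\lambda>0$ by the method of continuity. This proves the first claim.

Now let $(\lambda+A_z)h=1_DP_zg$. Apply Hölder's inequality for the measure $\pi(dx)P_p(x,dy)$ on $D\times S$. It bounds the left side of (11) by $\sqrt2\,Z^{q-1}\|g\|_q$. Therefore
$$Z\le\sqrt2\,\|g\|_q,\qquad\lambda\|h\|_q^q\le(\sqrt2\,\|g\|_q)^q.$$
Jensen's inequality and reversibility give $\|1_SP_zh\|_q\le\sqrt2\,Z$. Hence $\|H_{z,\lambda}g\|_q\le(\sqrt2+2)\|g\|_q$.

For real $p$, the expansion
$$(\lambda+A_p)^{-1}=\sum_{n\ge0}(1+\lambda)^{-n-1}(1_DP_p1_D)^n$$
gives the stated formula for $H_{p,\lambda}$ and its symmetry. By monotone convergence, $H_{p,\lambda}g\to H_pg$ in $L_q$ as $\lambda\downarrow0$, so $H_p$ is symmetric too.

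The holomorphic functions $z\mapsto H_{z,\lambda}g$ are uniformly bounded on the convex set $\Omega_q$ and converge at its real points. Apply Vitali's theorem for Banach space valued functions [1] on each complex line $\zeta\mapsto\operatorname{Re}z+\zeta\operatorname{Im}z$. It shows that they converge throughout $\Omega_q$. The limit is holomorphic and obeys the same bound. $\square$

**Proof of Lemma 4.** Put $\lambda=2^{-j}$ and $R_z=\lambda(\lambda+A_z)^{-1}$, and define
$$\Phi_j(z)=\lambda^{-1}1_SP_zR_z^21_D.$$
By Lemma 3, this is holomorphic from $\Omega_2$ to $L_2$, and $\|\Phi_j(z)\|_2\le\sqrt2\cdot2^j$.

Let $\Gamma_1,\Gamma_2$ be independent of each other and of the chain, with $\mathbb P(\Gamma_i=n)=\lambda(1+\lambda)^{-n-1}$ for $n\ge0$. For real $p$ we use the version
$$\Phi_j(p)(x)=2^j\,\mathbb P_{x,p}(\tau_S>1+\Gamma_1+\Gamma_2),\qquad x\in S.$$
Since $\mathbb P(\Gamma_i<2^{j-1})\ge1/3$, we have
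$$f_j(\cdot,p)\le9\,\Phi_j(p).\tag{12}$$

*Complex weights.* Let $z\in\Omega_j\subset\Omega_2$, and let $g$ be a function on $S$ with $|g|\le1$. Define $h$ as in Lemma 3, with $q=j$. The operators involved are symmetric for the bilinear pairing, so
$$|\langle g,\Phi_j(z)\rangle|=|\langle h,R_z1_D\rangle|\le\|h\|_2\le\|h\|_j\le\sqrt2\,\lambda^{-1/j}=2\sqrt2.$$
Hence $\|\Phi_j(z)\|_1\le3$ on $\Omega_j$.

*Real weights.* Let $p\in\Delta^{\varepsilon/2}$. Since $1_DP_p1_S=A_p1_D$,
$$\|\Phi_j(p)\|_1=\langle1_D,\psi(A_p)1_D\rangle,\qquad\psi(u)=\frac{\lambda u}{(\lambda+u)^2}\le\min\Big\{\frac u\lambda,\frac\lambda{\lambda+u}\Big\}.\tag{13}$$
Let $A$ be the operator $A_p$ for uniform weights. Its spectrum lies in $[0,2]$, and $(s\varepsilon/2)A\le A_p\le sA$ as quadratic forms. This is the comparison behind Theorem 6 of [6].

Let $\mu$ be the spectral measure of $1_D$ with respect to $A$. For $n\ge2$,
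$$\mu([0,1/n])\le16\,\langle1_D,(I-A)^{2n}1_D\rangle\le16\,\mathbb P_\pi(\tau_S>2n),$$
where the last probability refers to the $P$-chain. Apply (2) with $N=l=\lfloor\sqrt n\rfloor$. It shows that the right side tends to zero and is $O((\log n)^{-\kappa})$.

Thus $\mu(\{0\})=0$ and $1_D=\sum_{l\ge0}e_l$, where $e_l$ is the spectral component of $1_D$ in $(2^{-l},2^{1-l}]$. Moreover, $\sum_{l\ge k}\|e_l\|_2^2=O(k^{-\kappa})$.

Inversion reverses the order of positive operators. So the two bounds on $\psi$ in (13) give
$$\langle e_l,\psi(A_p)e_l\rangle\le C2^{-|j-l|}\|e_l\|_2^2.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\Phi_j(p)\|_1\le C\Big(\sum_l2^{-|j-l|/2}\|e_l\|_2\Big)^2\le m_j:=j^{-\kappa-2}+C\sum_l2^{-|j-l|/2}\|e_l\|_2^2.$$
The sequence $m_j$ has the required summability.

Now apply Lemma 2 with $q=1$, $\rho=\varepsilon/(2s\sqrt j)$, $\delta=m_j$ and $\Theta=3+\sup_km_k$. Since $\log(e\Theta/m_j)\le C\log j$, the claim follows from (12). $\square$

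**Proof of Proposition 1.** (a) Take a small set $S_0$ with $\pi(S_0)$ close to one. In this part, $H_z$ and $\Phi_j$ refer to $S_0$. On $\Omega_2$ we have $\|H_z^i\Phi_j(z)\|_1\le C4^i2^j$. At real points this norm is at most $1$, by (13) and because $H_p$ is symmetric and sub-Markovian. Lemma 2, with $\varepsilon/2$ in place of $\varepsilon$, gives
$$\Big\|\sup_{p\in\Delta^{\varepsilon/2}}H_p^i\Phi_j(p)\Big\|_1\le C(i+j)^{s-1}.$$
Therefore the function
$$V=\sum_{j\ge2}j^{-2s-2}\sum_{0\le i<j^2}\ \sup_{p\in\Delta^{\varepsilon/2}}H_p^i\Phi_j(p)$$
is integrable. For large $R$, the set $S=\{x\in S_0:V(x)\le R\}$ is small and has probability close to one.

By smallness and irreducibility, there are $m$ and $\delta>0$ such that $P_p^m(x,S)\ge\delta$ for all $x\in S_0$ and $p\in\Delta^{\varepsilon/2}$. Suppose that $\tau_S>j^22^j$. Then either the chain makes $j^2$ returns to $S_0$ without visiting $S$, or one of its first $j^2$ excursions from $S_0$ is longer than $2^j$. By (12), for $x\in S$,
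$$\mathbb P_{x,p}(\tau_S>j^22^j)\le(1-\delta)^{\lfloor j^2/m\rfloor}+9R\,j^{2s+2}2^{-j}.$$
This gives (3) with $\varepsilon'=\varepsilon/2$ and $v=2s+4$.

(b) Sublevel sets of a geometric drift function are petite [13, Lemma 15.2.2], so $S$ is small. Choose $\xi>0$ with $\lambda'=(1+\xi)\lambda<1$. If $\varepsilon'$ is close enough to $\varepsilon$, every $p\in\Delta^{\varepsilon'}$ satisfies $P_p\le(1+\xi)P_{p'}$ for some $p'\in\Delta^\varepsilon$. Hence, for some $i$,
$$P_pV_i\le\lambda'V_i+(1+\xi)b1_{C_i}.$$

There are $m$ and $\delta>0$, independent of $p$, such that $P_p^m(\cdot,S)\ge\delta$ on $C_i$. It follows that
$$\delta\,\mathbb E_{x,p}\sum_{n<\tau_S}1_{C_i}(X_n)\le\mathbb E_{x,p}\sum_{n<\tau_S}1_S(X_{n+m})\le m.$$
Summing the drift inequality up to $\tau_S$ gives, for $x\in S$,
$$(1-\lambda')\,\mathbb E_{x,p}\tau_S\le R+(1+\xi)bm/\delta.$$
Thus (3) holds with $v=0$. $\square$

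**Proof of Lemma 5.** There are $m$, $\delta\in(0,1)$ and $\nu$ such that $P_p^m(x,\cdot)\ge\delta\nu$ for all $x\in S$ and $p\in\Delta^{\varepsilon'}$. Since $\pi(S)>0$, we have $\nu\ll\pi$. By increasing $m$ we may also assume that $\nu(S)>0$.

(a) Put $u_N(p)=\sup_{x\in S}\|P_p^N(x,\cdot)-\pi\|_{TV}$. This is continuous in $p$ and non-increasing in $N$. Split off the component $\delta\nu$ at time $m$, and run the remaining mass until it next visits $S$. This gives
$$u_{m+2N}(p)\le\delta\|\nu P_p^{2N}-\pi\|_{TV}+(1-\delta)u_N(p)+(m+1)\sup_{x\in S}\mathbb P_{x,p}(\tau_S>N).$$
The first and last terms tend to zero, so $u_N(p)\to0$. By Dini's theorem the convergence is uniform.

(b) By (3), $H_p$ is a Markov kernel on $S$. It is reversible with respect to $\pi(\cdot\mid S)$. Since $\sum_{i=1}^mH_p^i(x,\cdot)\ge\delta\nu(\cdot\cap S)$, it is irreducible and its whole state space is petite.

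If $H_p$ were periodic, reversibility would force period two. There would then be a real $g\ne0$ in $L_2(S)$ with $H_pg=-g$. But $(\lambda+A_p)^{-1}\ge0$, so $\langle g,H_{p,\lambda}g\rangle\ge\langle g,P_pg\rangle$. Letting $\lambda\downarrow0$ gives $\langle g,P_pg\rangle\le-\|g\|_2^2$. Then $P_pg=-g$, which contradicts (A1). Hence $H_p$ is uniformly ergodic.

By (3), the map $p\mapsto H_p$ is continuous in the operator norm on bounded functions. Each $p$ therefore has a neighbourhood on which some fixed power of the kernel has Dobrushin coefficient at most $1/2$. A finite cover of $\Delta^{\varepsilon'}$ gives (b) for $q=\infty$. Symmetry gives it for $q=1$, and interpolation gives the other cases.

(c) For $q=\infty$, use (b) and (3). Let $1<q<\infty$. Fix $\rho$ so small that $\Delta^\varepsilon_\rho\subset\Omega_q$ and that its real points lie in $\Delta^{\varepsilon'}$. Apply Lemma 2 to $(H_z^l-\Pi)g$, with $\Theta=C4^l\|g\|_q$ and $\delta=C\theta^l\|g\|_q$. This gives
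$$\|\mathcal D_lg\|_q\le C(1+l)^{s-1}\theta^l\|g\|_q,$$
and we absorb the polynomial factor by increasing $\theta$.

Lemma 2 applied to $H_zg$ shows that $\mathcal M$ is bounded, which settles the case $L<1$. For $L\ge1$ put $\lambda=1/\lfloor L\rfloor$. Then
$$1_{\{\tau_S>L\}}\le2\big(1-(1+\lambda)^{1-\tau_S}\big)\le2\min(1,\lambda\tau_S).$$
So $\mathcal M_Lg\le2\sup_p(H_p-H_{p,\lambda})g$. By (3), the symmetric non-negative kernel $H_p-H_{p,\lambda}$ has mass at most $C(\log(2+L))^{v+1}/L$ at every point. The same number bounds its norm on $L_q$. For complex weights the norm is at most $8$. Lemma 2 then costs a factor $C(\log(2+L))^{s-1}$, which gives the claim. $\square$

**Proof of Theorem 9.** We first record how the sampler moves. Two boxes obtained from a trap by taking children have disjoint sides in exactly the coordinates that label the path between them. Consecutive labels on such a path differ. Within one corridor, the boxes with last side $J_s$ likewise differ in the coordinates changed between them.

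It follows that a line through $O$ parallel to axis $s$ meets $O$, one door of each level, and one hall of each level. Its total mass is at most $2$. Every other axis-parallel line meets at most two boxes. If it meets two, they are consecutive in the construction, and the update chooses between them in proportion to their masses. In all cases the new coordinate is uniform on the side of the chosen box.

**Step 1: the mixing rate.** For an integer $b\ge2$, let $G_b$ consist of $O$, the trees and corridors of levels $\ell\le b$, and the halls and rooms of levels $\ell\le e^b$. Then $\pi(G_b^c)\le Cb^{-\kappa-\eta}$.

From a point of $G_b$ the chain can follow the shortest route to $O$ and then refresh all coordinates there. Thus, with $M=b+3s+1$,
$$P^M(x,\cdot)\ge\delta_b\operatorname{Leb}|_O\quad\text{for }x\in G_b,\qquad\delta_b=e^{-Cb\log b}.$$
Since the chain can also pause in $O$, this gives (A1). From every starting point, all coordinates are eventually refreshed, after which the law is absolutely continuous with respect to $\pi$. So (A4) holds for every $x_0$.

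Start two copies of the chain independently from $\pi$. At each multiple of $M$ at which both are in $G_b$, let them coalesce over the next $M$ steps with probability $\delta_b$. Each copy is stationary. By Markov's inequality, with probability at least $1-4\pi(G_b^c)$ both lie in $G_b$ at half or more of the first $\lfloor n/M\rfloor$ multiples of $M$. Hence
$$\beta(n)\le4\pi(G_b^c)+(1-\delta_b)^{\lfloor n/M\rfloor/2}.$$
Take $b=\lceil(\log n)^\xi\rceil$ with $\kappa/(\kappa+\eta)<\xi<1$. This proves (A2).

**Step 2: the size of $\Sigma_\ell$.** Under $Q_p$ the letters form a Markov chain. Since $s\ge3$, all its two-step transition probabilities are at least $\varepsilon^2$. The stationary frequency of a pair $(i,i')$ with $i\ne i'$ is proportional to $p_ip_{i'}$. By Chebyshev's inequality, the empirical pair frequencies are within $C\ell^{-1/2}$ of the stationary ones with probability at least $1/2$, uniformly in $p\in\Delta^\varepsilon$.

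The ratio $p_i/p_{i'}$ equals the ratio of the frequencies of $(k,i)$ and $(k,i')$, for any third letter $k$. So $p$ is a Lipschitz function of the frequencies. We can therefore choose $c\ell^{(s-1)/2}$ values of $p$ for which the above events are disjoint. Summing over them gives
$$\Sigma_\ell\ge c\,\ell^{(s-1)/2}.$$

**Step 3: entering a trap.** Let $\pi(B)>\delta$, so that $\operatorname{Leb}(B\cap O)>0$. Fix a large level $\ell$ and put $T=\lfloor\ell^{2\ell-1-\kappa-\eta}\rfloor$. Since $\log T\le2\ell\log\ell$, we have $La_{3T}\ge1$.

For $T\le n<2T$, let $E_n$ be the event that $X_n\in O$ and that, for some word $w$ of length $\ell$, the chain then performs the following moves in order. The constants $c$ do not depend on $\ell$, $n$ or $w$.

1. It updates coordinate $1$, enters the hall of $w$, and enters the room. This has probability at least $c|I_w|\ell^{-\eta}/L$.

2. It stays in the room for at least $L$ steps and then returns to the hall. This has probability at least $(1-1/(L+1))^L\ge1/e$. Now $\gamma=p(w)$, and coordinate $2$ is uniform.

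3. It updates each coordinate other than $2$ and $s$, and then updates coordinate $s$, landing in $B\cap O$. Every coordinate is selected with probability at least $\varepsilon$, whatever the past. So this has probability at least
$$c\operatorname{Leb}\big(B\cap(I_w\times[0,1)^{s-1})\big)/|I_w|.$$
The weights in use now become $p=p(w)$, and they keep this value during the remaining moves.

4. It enters the door of $w$ at once and proceeds to the trap without turning back. Entering the door has probability at least $c\ell^{-\ell}/|I_w|$. Crossing the corridor has probability at least $c$. The moves towards the root from depths $\ell$ and $1$ have probabilities at least $c/\ell$ and $c$. At depth $r$ with $1<r<\ell$, the first move out of the box is towards the root with probability
$$\frac{p_{w_r}}{p_{w_r}+\ell(1-p_{w_r})}\ \ge\ \frac{p_{w_r}}{\ell(1-p_{w_r})}\Big(1+\frac1{\varepsilon\ell}\Big)^{-1}.$$
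The product of these bounds is at least
$$c\,\ell^{1-2\ell}Q_{p(w)}(w)/|I_w|=c\,\ell^{1-2\ell}\Sigma_\ell.$$

5. It stays in the trap for $T$ steps. The exit probability per step is at most $1/T$, so this has probability at least $1/4$.

Multiply these bounds and sum over $w$. By Step 2,
$$\mathbb P(E_n)\ge\frac cT\,\ell^{(s-1)/2-\alpha-\kappa-4\eta}\,\mathbb P(X_n\in O).$$
On $E_n$, the chain is in $O$ at most three times during $[n,n+T]$. So at most three of the events $E_n$, $T\le n<2T$, can occur together. Therefore
$$\frac1T\sum_{n=T}^{2T-1}\mathbb P(X_n\in O)\le C\,\ell^{\alpha+\kappa+4\eta-(s-1)/2},$$
which tends to zero as $\ell\to\infty$. Since $\pi(O)>0$, the algorithm is not ergodic. $\square$
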